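# Pointwise Mixing of Points on a Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each step, one of $n$ labeled dots on a circle is chosen at random and redrawn uniformly between its neighbors. We show that the chain of gaps between the dots has cutoff in separation distance at $n^3\log n/(2\pi^2)$ steps, with window $n^3$ and a Gumbel profile. This follows from an asymptotic formula for the transition density of the chain conditioned on an event of probability at least $1-e^{-cn^2}$. (Without conditioning there is no density.) For the conditioned chain we also find the $L^p$ mixing time to within $O(n^3)$, simultaneously for all $1\le p\le\infty$. The method expresses the density as an average of Jacobians governed by an auxiliary chain.

## 1 Introduction

A Markov chain used for sampling is usually judged by its total variation distance from equilibrium. This controls probabilities up to a small additive error, and so says little about rare events. To sample rare events in the right proportions one needs relative error bounds, such as those given by separation distance [1] or by the $L^\infty$ norm of the density. These are delicate on a continuous state space, where events can be arbitrarily rare.

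A basic example is the chain "$n$ dots on a circle" of Randall and Winkler [14]. Its state is the list of gaps between $n$ dots, and a step redraws a random dot uniformly between its neighbors. They proved that its total variation mixing time $\tau$ satisfies $cn^3\le\tau\le c'n^3\log n$.

The same dynamics, with energies in place of gaps, is the heat conduction model of Kipnis, Marchioro and Presutti [10], and it can be run on any graph. Smith [17] extended the bounds of [14] to Cayley graphs. For general graphs, mixing time upper bounds appear in [5] and spectral gap identities in [3]. More is known for dots on an interval, where Randall and Winkler [15] found the order of the mixing time. There Caputo, Labbé and Lacoin [2] proved cutoff in total variation, and cutoff in separation at twice that time. Their work is the closest to ours. It uses monotonicity and determines the leading term of each time. Total variation profiles are known for the related exclusion process on the circle [11] and on tori [4], and separation profiles for some other processes (see, e.g., [6], [8]).

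In this paper we compute the transition probabilities of the circle chain with vanishing relative error. As a consequence, its worst-case separation distance satisfies
$$\operatorname{sep}\Big(\Big\lfloor\frac{n^3}{2\pi^2}(\log n+x)\Big\rfloor\Big)\longrightarrow 1-\exp(-2e^{-x})$$
for every real $x$. The law of the chain always has a singular part, which we remove by excluding a set of update orders of probability at most $e^{-cn^2}$. The $L^p$ mixing time of the conditioned chain is then
$$\tau_p=\frac{n^3}{4\pi^2}\big(\log n+\log\min(p,n)\big)+O(n^3),\qquad 1\le p\le\infty,$$
uniformly in $p$, and we find the limit profile for each fixed $p$, including $p=\infty$. The case $p=1$ needs no conditioning and sharpens the bounds of [14] to $\tau=n^3\log n/(4\pi^2)+O(n^3)$.

Separation is decided by sets of exponentially small measure, on which a total variation estimate gives no useful upper bound. We therefore work with an exact formula. As in [14] there is an auxiliary chain, but ours is the "hidden temperature" process of De Masi, Ferrari and Gabrielli [7]. It exhibits the state as the image of a uniform point under a random matrix scaling map, of the kind studied by Sinkhorn [16]. We estimate the Jacobian of this map, adapting ideas of Moser [12] and Nash [13] to control the auxiliary chain.

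## 2 $n$ Dots on a Circle

Throughout, $n$ is large and $c,C$ are positive absolute constants whose values may change. Let $u_j$ be the gap from dot $j$ to dot $j+1$, with indices modulo $n$. The state of the chain $X$ is the row vector $u$ in the simplex $S=\{u: u_j\ge0,\ \sum u_j=1\}$.

A step chooses a label $k\in\{1,\dots,n\}$ and a number $U\in(0,1)$, uniformly and independently, and replaces $u$ by $uB(k,U)$. Here $B(k,U)$ is the identity matrix with its block in rows and columns $k-1,k$ replaced by
$$\begin{pmatrix}U&1-U\\U&1-U\end{pmatrix}.$$
Under the uniform distribution $\sigma$ on $S$, the ratio $u_{k-1}/(u_{k-1}+u_k)$ is uniform and independent of $u_{k-1}+u_k$ and the other gaps. Hence $\sigma$ is stationary. We write $\|\cdot\|_p$ for the norm of $L^p(\sigma)$, and $|h|_\infty$ for the maximum norm of a vector.

The matrix $H=\mathbb EB(k,U)$ describes the walk on the $n$-cycle that moves to each neighbor with probability $1/(2n)$. Let $|i-j|$ denote distance on the cycle. The usual real Fourier basis $\psi_0=1,\psi_1,\dots,\psi_{n-1}$ is orthonormal for $\langle f,h\rangle=\frac1n\sum_j f(j)h(j)$ and diagonalizes $H$, with eigenvalues
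$$\lambda_r=1-\frac{1-\cos(2\pi\lceil r/2\rceil/n)}{n}.$$
The eigenvalue $\lambda:=\lambda_1$ has multiplicity $\nu=2$, and $\gamma:=-\log\lambda=2\pi^2n^{-3}(1+O(n^{-2}))$. We will use the elementary bounds
$$|\psi_r|_\infty\le\sqrt2,\qquad|\psi_r(i)-\psi_r(j)|\le\frac{Cr|i-j|}{n},\qquad 0\le\lambda_r\le\lambda e^{-cr^2/n^3}\ \ (r>\nu).\tag{1}$$
For $u,v\in S$ put
$$\hat u=\sum_ju_j\Big(\cos\frac{2\pi j}n,\ \sin\frac{2\pi j}n\Big),\qquad g_t(u,v)=\exp\big(2n\lambda^t\,\hat u\cdot\hat v-n\lambda^{2t}|\hat u|^2\big).$$
Thus $|\hat u|\le1$, with equality at the vertices $e_i$ of $S$. Let $\kappa(i,j)=2\hat e_i\cdot\hat e_j=\sum_{r=1}^\nu\psi_r(i)\psi_r(j)$.

With probability $(1-2/n)^t$ the first gap is untouched at time $t$, so $X(t)$ has no density. We remedy this by discarding a few label sequences.

Divide time into blocks of $2n^2$ steps. Given a block and gaps $i,j$, start a token in gap $i$ and send it toward $j$ by the route that avoids dot 1. It crosses the dot in front of it whenever that dot is chosen, and it stops at $j$. A step *touches* the token if the chosen dot is an endpoint of the token's gap. Call the block *regular* if, for all $i,j$, the token arrives and is touched at most $5n$ times during the block.

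At each step a traveling token advances with probability $1/n$, and any token is touched with probability $2/n$. By Chernoff's bound, a block is irregular with probability at most $e^{-cn}$. Let $G$ be the event that at least $8n$ of the first $16n$ blocks are regular. It depends only on the first $t_0=32n^3$ labels, and since the blocks are independent,
$$\Pr(G^c)\le e^{-cn^2}.\tag{2}$$

**Theorem 1.** *For $t\ge t_0$, the law of $X(t)$ started at $u$ and conditioned on $G$ has a density $q_t(u,\cdot)$ with respect to $\sigma$. For each fixed $K$,*
$$\|q_t(u,\cdot)-g_t(u,\cdot)\|_p\longrightarrow0\qquad(n\to\infty),$$
*uniformly over all $u\in S$, $1\le p\le\infty$ and $t$ such that $n\min(p,n)\lambda^{2t}\le K$.*

*Proof.* We begin with the construction of [7]. Run a stationary chain $w(s)$ with the same choices $(k_s,U_s)$ as $X$. Let $V_s$ be the value of $w_{k_s-1}/(w_{k_s-1}+w_{k_s})$ just before step $s$.

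Given $k_s$, the map $(w(s-1),U_s)\mapsto(w(s),V_s)$ exchanges two independent uniform variables, so it preserves the product of $\sigma$ and Lebesgue measure. By induction, given the labels, $w(t),V_1,\dots,V_t$ are independent, with $w(t)\sim\sigma$ and each $V_s$ uniform.

Now $w(s-1)=w(s)B(k_s,V_s)$, and step $s$ multiplies the column vector of ratios $X_j/w_j$ on the left by $B(k_s,V_s)$. Put $A_s=B(k_s,V_s)\cdots B(k_1,V_1)$, and abbreviate $A=A_t$ and $w=w(t)$. Then $w(0)=wA$, and
$$X(t)=\Phi(w):=\sum_iu_i\mu_i,\qquad\text{where }\mu_i(j)=\frac{w_jA_{ji}}{(wA)_i}.\tag{3}$$
Here $w\sim\sigma$ is independent of $A$ and the labels.

For a positive vector $f$ let $D(f)=\log(\max f/\min f)$. Let $\Delta(A)$ be the largest value of $D$ on a column of $A$, or $\infty$ if $A$ has a zero entry. Define
$$\eta_i(j)=\frac{nA_{ji}}{\sum_lA_{li}}-1,\qquad\phi=\sum_iu_i\eta_i .$$
For a vector $h$, let $L(h)$ be the function $v\mapsto\sum_j(nv_j-1)h(j)$ on $S$. Note that $|L(h)|\le2n|h|_\infty$.

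**Lemma 1.** *Fix $A$ with $\Delta=\Delta(A)<\infty$. Then $\Phi(w)$ has a density $J$ with respect to $\sigma$, and $|\log J|\le n\Delta$. If $\Delta\le1/10$, then*
$$\Big|\log J-L(\phi)+\frac12\sum_j\phi(j)^2\Big|\le|L(\phi^2)|+C\Delta\sum_iu_i|L(\eta_i)|+Cn\Delta^3+C\Delta^2.\tag{4}$$

*Proof.* Write $w_j=e^{\xi_j}/\sum_le^{\xi_l}$, with $\xi$ in the hyperplane $\Pi=\{\sum\xi_j=0\}$. For a positive probability vector $v$ let $\Sigma(v)=\operatorname{diag}(v)-v^{\mathsf T}v$. This is the matrix of the form $\operatorname{Var}_v(h)=\min_a\sum v_j(h(j)-a)^2$. It is positive definite on $\Pi$, with determinant $n\prod v_j$ there. All determinants below are taken on $\Pi$.

The point $\Phi(w)$ is the gradient of $\Psi(\xi)=\sum_iu_i\log\sum_je^{\xi_j}A_{ji}$, whose Hessian is $\Sigma=\sum_iu_i\Sigma(\mu_i)$. For $v$ in the interior of $S$, the function $\Psi(\xi)-v\xi$ is strictly convex on $\Pi$. It also tends to infinity, being at least $\max\xi-v\xi+\log\min A_{ji}$. So it has exactly one critical point, and $\Phi$ is a diffeomorphism of the interior of $S$.

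The derivative of $\xi\mapsto w$ is $\Sigma(w)$. Hence at $v=\Phi(w)$,
$$J(v)=\det\Sigma(w)/\det\Sigma .$$
Since $e^{-\Delta}\le\mu_i(j)/w_j\le e^\Delta$, we have $e^{-\Delta}\Sigma(w)\le\Sigma\le e^{\Delta}\Sigma(w)$ as forms. This gives $|\log J|\le n\Delta$.

Now let $\Delta\le1/10$. We have $\Sigma=\Sigma(v)-\sum_iu_i(\mu_i-v)^{\mathsf T}(\mu_i-v)$, and Cauchy–Schwarz gives $((\mu_i-v)h)^2\le(e^{2\Delta}-1)^2\operatorname{Var}_v(h)$. The subtracted form is an average of forms of rank one, so its trace relative to $\Sigma(v)$ is at most $(e^{2\Delta}-1)^2$. Thus
$$1-(e^{2\Delta}-1)^2\le\det\Sigma/\det\Sigma(v)\le1,$$
and $\log J(v)=\sum_j\log(w_j/v_j)+O(\Delta^2)$.

By (3), $v_j/w_j=\sum_iu_i(1+\eta_i(j))/(1+w\eta_i)$. This is proportional to $1+\chi(j)$, where $\chi=\sum\tilde u_i\eta_i$ for a probability vector with $\tilde u_i=u_i(1+O(\Delta))$. Using $\sum w_j=1$, $\sum\chi(j)=0$ and $|\chi|_\infty=O(\Delta)$, we get
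$$\begin{aligned}\sum_j\log\frac{w_j}{v_j}&=-\sum_j\log(1+\chi(j))-n\log\sum_j\frac{v_j}{1+\chi(j)}\\&=L(\chi)-\frac12\sum_j\chi(j)^2-L(\chi^2)+\frac{L(\chi)^2}{2n}+O(n\Delta^3).\end{aligned}$$
Both $L(\chi)-L(\phi)$ and $L(\chi)^2/n$ are $O(\Delta\sum u_i|L(\eta_i)|)$, and $|\chi^2-\phi^2|_\infty=O(\Delta^3)$. This proves (4). ∎

To use Lemma 1 we must understand the auxiliary chain $f_s=A_sf$ on column vectors. A step replaces two adjacent entries by a common random convex combination of them. Hence $\max f_s$ never increases and $\min f_s$ never decreases. Since our general bound on $J$ is $e^{n\Delta}$, we first need a tail estimate for $\Delta$ on that scale.

**Lemma 2.** *On $G$ the matrix $A_t$ is positive for $t\ge t_0$. For $t\ge t_1:=7000n^3$ and $x\ge1$,*
$$\Pr(G,\ \Delta(A_t)>x)\le3e^{-2nx}.$$

*Proof.* Stochastic matrices with positive diagonals satisfy $\Delta(A'A'')\le\min(\Delta(A'),\Delta(A''))$. Indeed, each column of the product is obtained by averaging entries of a column of $A''$, and it is also a nonzero nonnegative combination of columns of $A'$.

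Fix the labels and let $A'$ be the product over a regular block. Following the token shows that $A'_{ji}$ is at least a product of $5n$ or fewer independent uniform variables. As $\mathbb EU^{-1/2}=2$, for $x\ge20n$ we get
$$\Pr(\Delta(A')>x)\le n^22^{5n}e^{-x/2}\le e^{-x/4}.$$
On $G$ there are $8n$ such blocks, independent given the labels. So $\Pr(G,\Delta(A_{t_0})>x)\le e^{-2nx}$ for $x\ge20n$.

For smaller $x$ we follow Moser in studying $\log f$. Let $f$ be positive, let $a=f(k-1)$ and $b=f(k)$, and put $h_k=\log(a/b)$. A step with label $k$ multiplies $\prod_jf(j)^{-1/2}$ by a factor of mean
$$\int_0^1\frac{\sqrt{ab}\;dz}{za+(1-z)b}=\frac{h_k/2}{\sinh(h_k/2)}\le1-\frac{\min(h_k^2,1)}{25}.$$
Set $\mathcal E(f)=\frac1{25n}\sum_k\min(h_k^2,1)$. Then $\exp(\sum_{l<s}\mathcal E(f_l))\prod_jf_s(j)^{-1/2}$ is a supermartingale. The entries of $f_s$ stay between $\min f$ and $\max f$, so
$$\mathbb E\exp\sum_{s\ge0}\mathcal E(f_s)\le e^{nD(f)/2}.\tag{5}$$
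By Cauchy–Schwarz, $\sum_k\min(h_k^2,1)\ge\min(D(f)^2/n,1)$. As $D(f_s)$ is nonincreasing, (5) yields
$$\Pr(D(f_s)>x)\le\exp\Big(\frac{nD(f)}2-\frac s{25n}\min(x^2/n,1)\Big).\tag{6}$$

Let $2^\ell\le\sqrt n<2^{\ell+1}$. After time $t_0$ run stages $l=\ell,\ell-1,\dots,0$, and say that stage $l$ succeeds if it ends with $\Delta\le2^l$. We apply (6) to each column.

- Stage $\ell$ lasts $6000n^3$ steps. If it begins with $\Delta\le20n$, it fails with probability at most $ne^{10n^2-60n^2}\le e^{-40n^2}$.
- Stage $l<\ell$ lasts $\lceil150n^32^{-l}\rceil$ steps. If the preceding stage succeeded, it fails with probability at most $ne^{-5n2^l}$.

All stages end by time $t_1$. If $1\le x\le20n$ and $\Delta(A_t)>x$, then either $\Delta(A_{t_0})>20n$, or the first failure occurs at a stage $l\ge\min(\ell,\lfloor\log_2x\rfloor)$. On $G$ these events have total probability at most $2e^{-40n^2}+2ne^{-5nx/2}\le3e^{-2nx}$. ∎

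Next we compare $f_s$ with its mean $H^sf$. Let $\operatorname{osc}f=\max f-\min f$ and
$$\Gamma(f)=\frac1n\sum_k(f(k)-f(k-1))^2=2n\sum_r(1-\lambda_r)\langle f,\psi_r\rangle^2 .$$
By (1) and Cauchy–Schwarz, for $m\ge\nu$,
$$\sum_{r>m}\langle f,\psi_r\rangle^2\le\frac{Cn^2\Gamma(f)}{m^2},\qquad\sum_{r>m}|\langle f,\psi_r\rangle|\le Cn\sqrt{\Gamma(f)/m}.\tag{7}$$

**Lemma 3.** *Let $n^{-1/10}\le\epsilon\le1/4$, and let $I$ be a set of at least $\epsilon n^3$ integers in $[n^3/2,2n^3]$. For any $f$, with probability at least $1-e^{-cn\epsilon^8}$ some $s\in I$ satisfies $\operatorname{osc}(f_s-H^sf)\le\epsilon\operatorname{osc}f$.*

*Proof.* By an affine change we may take $\min f=1$ and $\max f=2$. Then $\mathcal E(f_s)\ge\Gamma(f_s)/100$. By (5), except with probability $e^{-n}$ we have $\sum_s\Gamma(f_s)\le200n$, and then some $s\in I$ has $\Gamma(f_s)\le200/(\epsilon n^2)$. The spectral formula also gives $\Gamma(H^sf)\le Cn/s\le C/n^2$. For this $s$ and $m=\lceil C\epsilon^{-3}\rceil$, the modes $r>m$ contribute at most $\epsilon/2$ to $\operatorname{osc}(f_s-H^sf)$, by (7).

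For each fixed $s\in I$ and $1\le r\le m$,
$$\langle f_s-H^sf,\psi_r\rangle=\sum_{l=1}^s\lambda_r^{s-l}\langle f_l-Hf_{l-1},\psi_r\rangle .$$
A step with label $k$ changes $f$ by $|f(k)-f(k-1)|$ in $\ell^1$ norm. So the terms are martingale differences, bounded by $3/n$, with conditional variances at most $2\Gamma(f_{l-1})/n^2$.

Freedman's inequality [9] concerns martingale differences bounded in absolute value by $b$. It says that the probability that their sum has absolute value at least $x$, while their conditional variances total at most $y$, is at most $2\exp(-x^2/(2y+2bx))$. We take $b=3/n$, $y=400/n$ and $x=\epsilon/(6m)$. Outside a further event of probability $Cn^4e^{-cn\epsilon^8}$, the modes $r\le m$ then contribute at most $\epsilon/2$ for every $s\in I$. The factor $Cn^4$ can be absorbed because $n\epsilon^8\ge n^{1/5}$. ∎

**Lemma 4.** *Uniformly over $n^3\le t\le n^3\log n$ and $f$ with $\operatorname{osc}f\le1$:*

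(a) $\Pr(\operatorname{osc}f_t>C\lambda^t)\le e^{-n^{1/6}}$;

(b) $\Pr(\operatorname{osc}f_t>n^{1/30}\lambda^t)\le e^{-2n}$;

(c) $\Pr(\operatorname{osc}(f_t-H^tf)>n^{-1/30}\lambda^t)\to0$.

*Proof.* For $s\ge n^3/2$, (1) gives $\sum_{r\ge1}r\lambda_r^s\le C\lambda^s$. Therefore every vector $h$ satisfies
$$|H^sh(i)-H^sh(j)|\le C\lambda^s\frac{|i-j|}n\operatorname{osc}h.\tag{8}$$
Since $\lambda^{-s}\le C$ for smaller $s$, the seminorm $\|h\|_*=\sup_{s\ge0}\lambda^{-s}\operatorname{osc}(H^sh)$ lies between $\operatorname{osc}h$ and $C\operatorname{osc}h$. It satisfies $\|Hh\|_*\le\lambda\|h\|_*$.

Let $M=\lfloor t/n^3\rfloor$, $T_m=t-(M-m)n^3$ and $s_0=0$. For $m=1,\dots,M$, let $s_m$ be the first time $s\in[T_m-\epsilon n^3,T_m]$ at which
$$\operatorname{osc}(f_s-H^{s-s_{m-1}}f_{s_{m-1}})\le\epsilon\operatorname{osc}f_{s_{m-1}},$$
and put $\epsilon_m=\epsilon$. If there is no such time, say that round $m$ fails, and put $s_m=T_m$ and $\epsilon_m=2$. In both cases the inequality holds at $s_m$ with $\epsilon_m$ in place of $\epsilon$. The $s_m$ are stopping times, so by Lemma 3 each round fails with conditional probability at most $e^{-cn\epsilon^8}$.

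Let $y_m=\|f\|_*+\lambda^{-s_m}\|f_{s_m}-H^{s_m}f\|_*$. Then $\|f_{s_m}\|_*\le\lambda^{s_m}y_m$, and the triangle inequality gives $y_m\le(1+C\epsilon_m)y_{m-1}$. Consequently
$$\operatorname{osc}f_t\le\operatorname{osc}f_{s_M}\le C\lambda^t\prod_{m=1}^M(1+C\epsilon_m).\tag{9}$$

For (b), take $\epsilon$ to be a constant with $C\epsilon\le1/40$. For a large constant $F$, the probability of $F$ or more failures is at most $M^Fe^{-cn\epsilon^8F}\le e^{-2n}$. With fewer failures, the right side of (9) is $O(n^{1/40}\lambda^t)$.

For (a) and (c), take $\epsilon=n^{-1/10}$. Except with probability $e^{-n^{1/6}}$ no round fails, and (9) gives (a). In that case $h=H^{s_M}f$ also satisfies $\operatorname{osc}(f_{s_M}-h)\le C\epsilon\lambda^t\log n$. Let $A'$ be the product of the remaining $s=t-s_M\le\epsilon n^3$ matrices. Then
$$f_t-H^tf=A'(f_{s_M}-h)+(A'h-h)-(H^sh-h).$$
The first term has oscillation at most $C\epsilon\lambda^t\log n$.

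For the others, put $\rho=\max_j\sum_iA'_{ji}|i-j|$ and $R=n\sqrt\epsilon$. Given the past at time $s_M$, Jensen's inequality and comparison with the walk on $\mathbb Z$ give
$$e^{\mathbb E\rho/R}\le\sum_{i,j}(H^s)_{ji}\,e^{|i-j|/R}\le2n\Big(1+\frac{\cosh(1/R)-1}n\Big)^s\le2en .$$
By (8), $|A'h-h|_\infty\le C\lambda^t\rho/n$. Hence
$$|H^sh-h|_\infty\le\mathbb E|A'h-h|_\infty\le Cn^{-1/20}\lambda^t\log n,$$
and Markov's inequality proves (c). ∎

We can now identify the columns of $A_t$.

**Lemma 5.** *Let $\delta_i=|\lambda^{-t}\eta_i-\kappa(i,\cdot)|_\infty$, where $\eta_i$ is formed from $A_t$. Then $\delta_i\to0$ in probability, uniformly over $i$ and $\frac1{50}n^3\log n\le t\le n^3\log n$.*

*Proof.* Let $f_s$ be column $i$ of $A_s$, and let $Z_s=\sum_jf_s(j)$. This is a martingale whose increments have conditional variance at most $\Gamma(f_s)$. If $w\sim\sigma$ is independent of $A_s$, then $wA_s\sim\sigma$ and $Z_s=\mathbb E[n(wA_s)_i\mid A_s]$. A coordinate under $\sigma$ has the Beta$(1,n-1)$ law, so Jensen's inequality gives $\mathbb EZ_s^2\le2$ and $\mathbb EZ_s^{-1/2}\le C$.

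We use Nash's argument to spread out the column. Let $Q_s=\mathbb E\sum_jf_s(j)^2$. Direct computation gives $Q_s-Q_{s+1}=\mathbb E\Gamma(f_s)/3$. From $|\langle f_s,\psi_r\rangle|\le\sqrt2Z_s/n$ and (7),
$$Q_s\le\frac{Cm}n+\frac{Cn^3}{m^2}(Q_s-Q_{s+1}).$$
Since $Q_0=1$, iteration gives $Q_s\le Cm/n+e^{-csm^2/n^3}$. With $m=\lceil\log^2n\rceil$ and $b=\lceil n^3/\log n\rceil$ we obtain $Q_b\le Cn^{-1}\log^2n$. Now $(\operatorname{osc}f_s)^2$ is nonincreasing and at most $n^2\Gamma(f_s)$, so
$$\mathbb E(\operatorname{osc}f_{2b})^2\le\frac{3n^2Q_b}b\le\frac{C\log^3n}{n^2}.$$
Also $\mathbb E(Z_t-Z_{2b})^2\le3Q_b\to0$ and $\lambda^{2b}\to1$.

Lemma 4(c), applied from time $2b$, now shows that $n\lambda^{-t}\operatorname{osc}(f_t-H^{t-2b}f_{2b})\to0$ in probability. Subtract the averages of these two vectors and expand $H^{t-2b}$ in eigenvectors. By (1), the modes $r>\nu$ are negligible, since $t/n^3\to\infty$. We find that
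$$\lambda^{-t}(nf_t(j)-Z_t)=\sum_lf_{2b}(l)\kappa(l,j)+o(1),$$
where the maximum error over $j$ tends to zero in probability.

Finally, $|\kappa(l,j)-\kappa(i,j)|\le C|l-i|/n$ and $\mathbb E\sum_lf_{2b}(l)|l-i|\le\sqrt{2b/n}=o(n)$. The right side is therefore $Z_t\kappa(i,j)+o(1)$ in the same sense. Divide by $Z_t$, whose reciprocal is bounded in probability. ∎

We return to the theorem, allowing constants $C_K$ to depend on $K$. Put $N=\sqrt{n\min(p,n)}$, so that $N^2\lambda^{2t}\le K$. This forces $t\ge\frac1{50}n^3\log n$. Assume for now that $t\le n^3\log n$, and write $\Delta=\Delta(A_t)$.

Suppose $\Delta(A_{t_1})\le1$, and scale each column to have minimum 1. Its oscillation is then at most 2, and from then on $D\le\operatorname{osc}$. Lemma 2 and Lemma 4(a,b), applied to each column from time $t_1$, give an absolute constant $C_0$ such that
$$\Pr(G,\Delta>C_0\lambda^t)\le e^{-n^{1/7}},\qquad\Pr(G,\Delta>n^{1/20}\lambda^t)\le(n+3)e^{-2n}.\tag{10}$$

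We also need moments of $L(h)$. Represent $v\sim\sigma$ as $Y/\sum Y_j$, with $Y_j$ independent exponentials of mean 1. Then $\mathbb E[Y\mid v]=nv$. For $|h|_\infty\le1/2$, Jensen's inequality gives
$$\int e^{L(h)}d\sigma\le\prod_j\frac{e^{-h(j)}}{1-h(j)}\le e^{n|h|_\infty^2}.$$
Together with $|L(h)|\le2n|h|_\infty$, this shows that $\int e^{L(h)}d\sigma\le e^{4n|h|_\infty^2}$ for every $h$. Using this subgaussian bound when $p\le n$, and the deterministic bound when $p>n$, we get
$$\|L(h)\|_{2p}\le CN|h|_\infty,\qquad\|e^{L(h)}\|_{2p}\le\exp(1+8N^2|h|_\infty^2).\tag{11}$$

Write $g=g_t(u,\cdot)$ and $\phi^*=\lambda^t\sum_iu_i\kappa(i,\cdot)$. Then
$$\log g=L(\phi^*)-\frac12\sum_j\phi^*(j)^2,$$
so $\|g\|_{2p}\le C_K$. By (3) and Lemmas 1 and 2, the density $q_t(u,\cdot)$ exists and equals $\mathbb E[J\mid G]$. By Minkowski's inequality and (2), it suffices to prove that $\mathbb E[\|J-g\|_p;\,G]\to0$.

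First consider the event $\Delta>C_0\lambda^t$. The contribution of $g$ vanishes by (10). That of $J$ splits into three parts, each of which tends to zero.

- Where $\Delta>1$, the bound $J\le e^{n\Delta}$ and Lemma 2 give a contribution of at most $6e^{-n}$.
- Where $n^{1/20}\lambda^t<\Delta\le1$, the same bound and (10) give at most $(n+3)e^{-n}$.
- Where $C_0\lambda^t<\Delta\le n^{1/20}\lambda^t$, (4) gives $\log J=L(\phi)+O(n\Delta^2)$. By (11), $\|J\|_{2p}\le\exp(1+CN^2\Delta^2)$. The contribution is at most $\exp(C_Kn^{1/10}-n^{1/7})$.

On the remaining event $\Delta\le C_0\lambda^t$, the same estimate gives $\|J\|_{2p}\le C_K$. Moreover $|\phi-\phi^*|_\infty\le\lambda^t\sum u_i\delta_i$, so (4) and (11) yield
$$\|\log J-\log g\|_{2p}\le C_K\Big(\lambda^t+\sum_iu_i\delta_i\Big).$$
Since $|J-g|\le(J+g)|\log J-\log g|$, Hölder's inequality gives a bound of the same form for $\|J-g\|_p$. The $\delta_i$ are bounded by a constant on this event, so the expectation tends to zero by Lemma 5.

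It remains to treat $t>n^3\log n$. After time $t_0$ the conditioned chain evolves by the original kernel, so $\|q_t(u,\cdot)-1\|_p$ is nonincreasing in $t$ for every $p$. For $t\ge\lfloor n^3\log n\rfloor$ we have $n\lambda^t\to0$, and so $g_t\to1$ uniformly. The case $t=\lfloor n^3\log n\rfloor$, $p=\infty$ therefore covers all later times. ∎

We now remove the conditioning. The *separation distance* from the starting state $u$ is
$$\operatorname{sep}_u(t)=1-\inf_{\sigma(W)>0}\frac{\Pr_u(X(t)\in W)}{\sigma(W)},$$
where $W$ ranges over Borel sets. Let $\operatorname{sep}(t)=\sup_u\operatorname{sep}_u(t)$.

**Theorem 2.** *Suppose that $\gamma t-\log n\to x\in\mathbb R$. Uniformly in $u\in S$ and Borel $W\subseteq S$, the unconditioned chain satisfies*
$$\Pr\nolimits_u(X(t)\in W)=(1+o(1))\int_W\exp(2e^{-x}\,\hat u\cdot\hat v)\,d\sigma(v)+R,\qquad0\le R\le e^{-cn^2}.\tag{12}$$
*Moreover $\operatorname{sep}_u(t)=1-\exp(-2|\hat u|e^{-x})+o(1)$ uniformly in $u$, and so $\operatorname{sep}(t)\to1-\exp(-2e^{-x})$.*

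*Proof.* Here $n\lambda^t\to e^{-x}$ and $n\lambda^{2t}\to0$. Take $R=\Pr_u(X(t)\in W,\,G^c)$. Then (12) follows from (2) and Theorem 1 with $p=\infty$, because the integrand is bounded away from zero. Since $|\hat v|\le1$ and $R\ge0$, the upper bound on $\operatorname{sep}_u(t)$ follows.

For the lower bound, choose $j$ with $\hat u\cdot\hat e_j=-|\hat u|+O(1/n)$, and let $W=\{v:v_j\ge1-1/n\}$. On $W$ the integrand is $\exp(-2|\hat u|e^{-x})+o(1)$. Since $\sigma(W)=n^{-(n-1)}$, we have $R/\sigma(W)\to0$. ∎

For the conditioned chain and $t\ge t_0$, put $d_p(u,t)=\|q_t(u,\cdot)-1\|_p$. Let $\tau_p(\epsilon)$ be the least $t\ge t_0$ with $\sup_ud_p(u,t)\le\epsilon$.

**Theorem 3.** *The chain conditioned on $G$ has the following properties, with (a) and (b) holding uniformly in $u$.*

*(a) If $\gamma t-\log n\to x\in\mathbb R$, then $d_\infty(u,t)=\exp(2|\hat u|e^{-x})-1+o(1)$.*

*(b) If $1\le p<\infty$ is fixed and $\gamma t-\frac12\log n\to x\in\mathbb R$, then*
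$$d_p(u,t)=\big(\mathbb E|e^{a\zeta-a^2/2}-1|^p\big)^{1/p}+o(1),$$
*where $\zeta$ is standard normal and $a=\sqrt2\,|\hat u|e^{-x}$.*

*(c) For fixed $0<\epsilon<2$, uniformly over $1\le p\le\infty$,*
$$\tau_p(\epsilon)=\frac{\log n+\log\min(p,n)}{2\gamma}+O(n^3).$$

*Proof.* By Theorem 1 we may replace $q_t$ by $g=g_t(u,\cdot)$ at each time considered. Part (a) follows because the extreme values of $\hat u\cdot\hat v$ over $v\in S$ are $\pm|\hat u|+O(1/n)$.

For (b), write
$$L(\phi^*)=\frac{n}{\sum_j Y_j}\sum_j\phi^*(j)(Y_j-1).$$
We have $|\phi^*|_\infty\to0$ and $\sum\phi^*(j)^2=a^2+o(1)$. Along any sequence of states for which $a$ converges, Lindeberg's theorem shows that $L(\phi^*)$ is asymptotically distributed as $a\zeta$. The exponential moment bound in (11) supplies uniform integrability.

For (c), recall that $d_p(u,t)$ is nonincreasing in $t$. If $N\lambda^t\le1$, then (11) gives
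$$\|g-1\|_p\le(\|g\|_{2p}+1)\|\log g\|_{2p}\le CN\lambda^t.$$
This proves the upper bound. Put $m=\min(p,n)$. If $m<4000$, the lower bound follows from $d_p\ge d_1$ and (b).

If $m\ge4000$, take $u=e_1$ and $h=\kappa(1,\cdot)$. Choose $\lfloor n/4\rfloor$ disjoint pairs $(j,j')$ with $h(j)-h(j')\ge2$. Under $\sigma$ the signs of the differences $v_j-v_{j'}$ are independent and fair, and $n\mathbb E|v_j-v_{j'}|=1$. By symmetry, the conditional mean of $L(h)$ given these signs is $\sum\pm(h(j)-h(j'))/2$. Jensen's inequality gives
$$\int e^{m\lambda^tL(h)}d\sigma\ge\cosh(m\lambda^t)^{\lfloor n/4\rfloor}.$$

Let $t$ be the last time at which $b:=N\lambda^t\ge60$, so that $b\to60$. By convexity,
$$\log\cosh(m\lambda^t)\ge b\log\cosh\sqrt{m/n}\ge \frac{bm}{3n}.$$
Hence $\log\|g\|_p\ge\log\|g\|_m\ge b/15-b^2/m\ge3$. It follows that $d_p(u,t)>2$ for large $n$, which proves the lower bound. ∎

We remark that by (2), conditioning changes total variation distance by at most $e^{-cn^2}$. So at the times in (b), the original chain is at total variation distance $\operatorname{erf}(|\hat u|e^{-x}/2)+o(1)$ from $\sigma$. This gives the value of $\tau$ stated in the introduction.

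## 3 Dots on an Interval

Suppose that dot 1 is pinned, so that nothing happens when its label is chosen. Cutting the circle there leaves $n-1$ movable dots on a unit interval. If steps are taken at the times of a Poisson process of rate $n$, this is the walk of [2] with uniform resampling.

Now $H$ is the walk on a path, with
$$\lambda_r=1-\frac{1-\cos(\pi r/n)}n,\qquad\psi_r(j)=\sqrt2\cos\frac{\pi r(j-\frac12)}n\quad(r\ge1).$$
Put $\nu=1$ and $\hat u=\sum_ju_j\cos(\pi(j-\frac12)/n)$. As before let $\lambda=\lambda_1$, so that $\gamma=-\log\lambda=\frac{\pi^2}{2}n^{-3}(1+O(n^{-2}))$.

**Theorem 4.** *With these definitions, Theorems 1–3 hold for the pinned chain. In continuous time, its separation distance at time $\frac2{\pi^2}n^2(\log n+x)$ tends to $1-\exp(-2e^{-x})$.*

*Proof.* The bounds (1) hold with $|i-j|$ the distance on the path. Take $B(1,U)$ to be the identity, put $V_s=U_s$ when $k_s=1$, and omit $k=1$ from the sums defining $\mathcal E$ and $\Gamma$. The tokens never cross dot 1, so the same event $G$ serves. The displacement estimates in Lemmas 4 and 5 persist, because the walk on the path is obtained by folding the walk on $\mathbb Z$. The values $\hat e_1$ and $\hat e_n$ are $\pm1+O(n^{-2})$, and the pairs used in Theorem 3(c) still exist. The proofs therefore apply unchanged.

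In continuous time, the number of steps taken is Poisson with mean $\frac2{\pi^2}n^3(\log n+x)$. By Chernoff's bound it is within $n^{11/4}$ of its mean, except with probability at most $e^{-n^2}$. Hence (12) still holds, and the separation profile follows from it as before. ∎

For uniform resampling, this supplies the window and the profile of the separation cutoff found in [2].

## References

1. D. Aldous and P. Diaconis. Strong uniform times and finite random walks. *Adv. Appl. Math.* 8 (1987), 69–97.
2. P. Caputo, C. Labbé and H. Lacoin. Mixing time of the adjacent walk on the simplex. *Ann. Probab.* 48 (2020), 2449–2493.
3. P. Caputo, M. Quattropani and F. Sau. Aldous' spectral gap phenomena in stochastic exchange models. arXiv:2609.10450.
4. J. P. Chen. Canonical local equilibrium and cutoff profiles for the symmetric exclusion process on discrete tori. arXiv:2609.10304.
5. Q. Chen, J. Liu, M. Qin, L. J. Schulman, F. Song, P. Yao and M. Zhao. A tale of two walks: from Kac to KMP and back. arXiv:2609.38044.
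6. K. Coulibaly-Pasquier. Cutoff in separation profile for the flat torus, sphere, and projective spaces. arXiv:2603.22997.
7. A. De Masi, P. A. Ferrari and D. Gabrielli. Hidden temperature in the KMP model. *J. Stat. Phys.* 191 (2024); arXiv:2310.01672.
8. P. E. Francis and E. Nestoridi. Limit profiles for separation distance. arXiv:2605.19084.
9. D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3 (1975), 100–118.
10. C. Kipnis, C. Marchioro and E. Presutti. Heat flow in an exactly solvable model. *J. Stat. Phys.* 27 (1982), 65–74.
11. H. Lacoin. The cutoff profile for the simple exclusion process on the circle. *Ann. Probab.* 44 (2016), 3399–3430.
12. J. Moser. A Harnack inequality for parabolic differential equations. *Comm. Pure Appl. Math.* 17 (1964), 101–134.
13. J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80 (1958), 931–954.
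14. D. Randall and P. Winkler. Mixing points on a circle. *Proc. APPROX/RANDOM 2005*, LNCS 3624, 426–435.
15. D. Randall and P. Winkler. Mixing points on an interval. *Proc. ANALCO 2005*.
16. R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly* 74 (1967), 402–405.
17. A. Smith. Analysis of convergence rates of some Gibbs samplers on continuous state spaces. *Stochastic Process. Appl.* 123 (2013), 3861–3876.
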